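\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}

\begin{document}

\title{Optimal restricted isometries from combinatorial designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian matrices act as near-isometries on all $s$-sparse vectors in dimension $n$, with distortion $\delta$, once they have $C\delta^{-2}s\log(\e n/s)$ rows. We prove that the same number of rows suffices when they are sampled from any orthogonal array of strength four, or from any maximal set of mutually unbiased bases with the standard basis removed. At this sampling rate, such designs were previously known to obey only one-sided conditions like the nullspace property. Both results follow from one theorem that covers generic and structured measurements alike. If an isotropic vector has bounded entries and its sparse marginals have bounded moments of order $2+1/\Lambda$, then $C\delta^{-2}\Lambda s\log(\e n/s)$ independent copies form a restricted isometry. Designs and Bernoulli vectors have $\Lambda=1$, while Fourier and Hadamard rows have $\Lambda\simeq\log s$. Orthogonal arrays of strength three show that the linear dependence on $\Lambda$ is optimal throughout this range.
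\end{abstract}

\section{Introduction and main results}

\subsection{Motivation}

A sparse vector can be reconstructed from a number of linear measurements that is governed by its sparsity $s$ rather than its length $n$. The precise number depends on how the measurements are drawn. The theory has two poles:
\begin{enumerate}
\item \emph{Gaussian and Bernoulli rows} achieve the optimal order $s\log(\e n/s)$. Every row costs at least $n$ random bits.
\item \emph{Fourier and Hadamard rows} cost only $\log_2 n$ bits. The general theory for such rows requires an additional factor $\log s$, and for Hadamard rows this factor cannot be avoided \cite{blasiok}.
\end{enumerate}
Jung, Kueng and Mixon \cite{JKM} proposed combinatorial designs as a way to close the gap between the two. They sampled rows from strength-four orthogonal arrays and from mutually unbiased bases, which are families with as few as $O(n^2)$ members. Using Mendelson's small ball method, they showed that $Cs\log(2n)$ such rows suffice for uniform recovery by $\ell_1$-minimization.

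The small ball method shows that the measurements of a sparse vector cannot be too small. It does not show that they cannot be too large. Much of compressed sensing, including the standard analyses of thresholding and greedy algorithms, needs both estimates, that is, the restricted isometry property. This is a stronger demand: some distributions are optimal for $\ell_1$-minimization, but need more rows to become restricted isometries \cite{DLR,LM}.

Two questions therefore remain. Are designs as good as Gaussian vectors in the two-sided sense? And which feature of a distribution sets the price that structured measurements have to pay? We show that the answer to the first question is yes. For the second, we give a sampling rate in terms of a single moment parameter, with a matching lower bound. One proof covers Bernoulli vectors, designs and Fourier rows.

\subsection{Preliminaries on restricted isometries}

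We write $\ip{x}{y}=\sum_j\bar x_jy_j$ for $x,y\in\CC^n$, and $\Sigma_s$ for the set of $s$-sparse unit vectors, where $1\le s\le n$. The letters $C,c$ denote positive absolute constants that may change from line to line. Logarithms are natural unless a base is given.

Let $a_1,\dots,a_m$ be independent copies of a random vector $a\in\CC^n$, and let $A$ be the $m\times n$ matrix with $(Ax)_i=\ip{a_i}{x}$. Its \emph{restricted isometry constant} is
\begin{equation*}
\delta_s=\sup_{x\in\Sigma_s}\Big|\frac1m\|Ax\|_2^2-1\Big|.
\end{equation*}
The restricted isometry property (RIP) is the statement that $\delta_s$ is small. The following numbers of rows are known to ensure $\delta_s\le\delta$ with high probability:
\begin{enumerate}
\item $C\delta^{-2}s\log(\e n/s)$ Gaussian or Bernoulli rows \cite{BDDW,MPT}. For fixed small $\delta$ and $s\geq2$, no matrix does better \cite[Corollary~10.8]{FR}.
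\item $C_\delta\, s\log^2(2s)\log(2n)$ rows from a bounded orthonormal system \cite{HR,BDJR}, following earlier work \cite{CT,RV,B14}.
\item $C\delta^{-5}s\log(2s/\delta)\log(2\e n/s)$ rows of a complex Hadamard matrix, by a recent theorem of Burstein, Iosevich and Krause \cite{BIK}. They remark that $\delta^{-5}$ can be lowered to $\delta^{-2}\log(2/\delta)$.
\end{enumerate}
As in \cite{JKM}, we work with random vectors that obey
\begin{align*}
\E|\ip{a}{x}|^2&=\|x\|_2^2\quad\text{for all }x\in\CC^n&&\text{(isotropy)},\\
\|a\|_\infty&\le1\quad\text{almost surely}&&\text{(incoherence)}.
\end{align*}

\subsection{Designs and their moments}

An \emph{orthogonal array of strength $k$} is an $M\times n$ sign matrix in which any $k$ columns display each pattern in $\{\pm1\}^k$ equally often. Equivalently, a uniformly random row has $k$-wise independent uniform entries. Dual BCH codes provide arrays of strength four with $M=O(n^2)$ rows \cite{HSS}.

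Two orthonormal bases of $\CC^n$ are \emph{mutually unbiased} if all inner products between them have modulus $n^{-1/2}$. A \emph{maximal set} consists of $n+1$ pairwise unbiased bases. We assume that the standard basis is one of them, discard it, and rescale the other $n^2$ vectors to length $\sqrt n$. For prime $n\ge5$, the time-frequency shifts of the Alltop sequence $(\exp(2\pi\mathrm{i}j^3/n))_j$ are an example.

The only further property of these families that we use is a moment bound.

\begin{definition}[moment index]
Let $\Lambda\ge1$. A random vector $a\in\CC^n$ has \emph{moment index $\Lambda$} at sparsity $s$ if
\begin{equation*}
\E|\ip{a}{x}|^{2+1/\Lambda}\le3\quad\text{for all }x\in\Sigma_s .
\end{equation*}
\end{definition}

Suppose that $a$ is isotropic and that $\E|\ip{a}{x}|^4\le C_4$ on $\Sigma_s$. H\"older's inequality gives
\begin{equation}
\E|\ip{a}{x}|^{2+1/\Lambda}\le C_4^{1/(2\Lambda)}\quad\text{for all }x\in\Sigma_s. \label{eq:holder}
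\end{equation}
Hence $\Lambda=\log(\e C_4)$ is a moment index, and $\Lambda=1$ is one if $C_4\le9$. An isotropic and incoherent vector always admits $C_4=s$, and therefore $\Lambda=\log(\e s)$.

\subsection{Main results}

Throughout, $\delta\in(0,1)$ is arbitrary.

\begin{theorem}[RIP from orthogonal arrays]\label{thm:oa}
Let $A$ consist of $m\ge C\delta^{-2}s\log(\e n/s)$ rows drawn independently and uniformly from an orthogonal array of strength four. Then $\delta_s\le\delta$ with probability at least $1-(2s)^{-c\delta^2m/s}$.
\end{theorem}

\begin{theorem}[RIP from mutually unbiased bases]\label{thm:mub}
The same conclusion holds if the rows are drawn from the $n^2$ rescaled vectors of a maximal set of mutually unbiased bases. In particular, it holds for random time-frequency shifts of the Alltop sequence.
\end{theorem}

Both statements are the case $\Lambda=1$ of our main theorem.

\begin{theorem}[sampling rate for incoherent measurements]\label{thm:main}
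Let $a\in\CC^n$ be isotropic and incoherent, with moment index $\Lambda$ at sparsity $s$. If
\begin{equation}
m\ge C\delta^{-2}\,\Lambda\, s\log(\e n/s), \label{eq:rate}
\end{equation}
then $\delta_s\le\delta$ with probability at least $1-(2s)^{-c\delta^2m/(\Lambda s)}$.
\end{theorem}

The factor $\Lambda$ cannot be reduced.

\begin{theorem}[matching lower bound]\label{thm:lower}
Let $n$ and $s$ be powers of two with $\log_2^{32}n\le s\le\sqrt n$, and let $4\le\Lambda\le\log_2s$. There is an orthogonal array of strength three whose random row has moment index $\Lambda$ at sparsity $s$, and for which
\begin{equation*}
m\le\tfrac1{60}\Lambda s\log_2(n/s)
\end{equation*}
independent rows yield $\delta_s\ge1$ with probability tending to one as $n\to\infty$.
\end{theorem}

Rows of strength-three arrays are isotropic and incoherent. So, for fixed $\delta$ and in this range of parameters, the worst case over all distributions with moment index $\Lambda$ has the exact order $\Lambda s\log(n/s)$. In particular, four is the smallest strength that guarantees the Gaussian rate. The endpoint $\Lambda\simeq\log s$ of the lower bound, and the idea of testing against many subspaces, are due to B\l asiok et al.\ \cite{blasiok}.

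In terms of fourth moments, the rate \eqref{eq:rate} reads
\begin{equation*}
m\ge C\delta^{-2}\log(\e C_4)\,s\log(\e n/s).
\end{equation*}
The hypotheses here are those of \cite{JKM}, whose argument needs an order of $C_4^2s\log(2n)$ rows and yields the nullspace property. We obtain RIP, and the dependence on $C_4$ is exponentially weaker. For the nullspace property alone, the logarithm $\log(\e n/s)$ was already available \cite{LM,DLR}. At the other extreme, $C_4=s$ recovers the rate of \cite{BIK}, with dependence $\delta^{-2}$ on the distortion.

Since $\log(2s)\log(\e n/s)\ge c\log n$, the failure probabilities in Theorems~\ref{thm:oa}--\ref{thm:main} are below $n^{-10}$ when $C$ is large. Section~\ref{sub:textbook} shows that, for designs of polynomial size, fixed $\delta$ and $s\ge n^{c}$, they are optimal up to the constant in the exponent.

A matrix drawn from a design of size $O(n^2)$ costs $O(m\log n)$ random bits. This is not a record. Constructions by Kane and Nelson \cite{KN} and by Rao \cite{Rao} reach the optimal number of rows with comparable or less randomness, and K\"ummerle and Mixon \cite{KM} give explicit restricted isometries with $s=m^{2/3-o(1)}$. Those works design the matrix for the purpose. Our results apply to a prescribed family of measurement vectors.

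The proof builds on several earlier ideas. Lemma~\ref{lem:descent} approximates a vector by a descent that runs from coarse to fine accuracy on a single budget. This device is due to Burstein, Iosevich and Krause \cite{BIK,BIK2}. We use it in a form close to the $p$-norm perceptron \cite{GLS}. On its own it leaves a factor $\log s$, as it must. We remove this factor by using that an approximation is independent of all rows that did not enter its construction, which is the principle behind sample compression \cite{FW}. Related decoupling arguments appear in covariance estimation \cite{V12,Tik}. There, Tikhomirov \cite{Tik} treated the case $s=n$ at fixed distortion under a moment assumption of any order above two. That a polynomial gain in probability can pay for a logarithm of entropy is familiar from work on $\Lambda(p)$ sets \cite{B89,T95}.

\section{Proofs}

\subsection{The textbook argument and why it fails for designs}\label{sub:textbook}

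Choose a $1/4$-net of the unit sphere of each $s$-dimensional coordinate subspace of $\CC^n$, and let $\cN\subset\Sigma_s$ be their union. The volumetric bound gives
\begin{equation}
|\cN|\le\binom ns9^{2s}\le\e^{d_0},\qquad d_0=6s\log(\e n/s). \label{eq:net}
\end{equation}
The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on a $1/4$-net. Therefore
\begin{equation}
\delta_s\le2\max_{x\in\cN}\Big|\frac1m\sum_{i=1}^m|\ip{a_i}{x}|^2-1\Big|. \label{eq:reduction}
\end{equation}
For Bernoulli rows, each term exceeds $\delta/2$ with probability at most $2\e^{-c\delta^2m}$, and a union bound completes the proof \cite{BDDW}.

Small designs do not concentrate this well. Consider $M$ vectors with unimodular entries and let $s\ge2$. Restrict one of them to $s$ coordinates and normalize it to get $x\in\Sigma_s$. With probability at least $M^{-\lceil2m/s\rceil}$, the first $\lceil2m/s\rceil$ draws all return the chosen vector, and then $\|Ax\|_2^2\ge2m$. For $M=O(n^2)$ and $m=Cd_0$, this probability is $\exp(-O(\log^2n))$. Unless $s$ is very small, it is far larger than $1/|\cN|$.

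The obstruction comes from a few large measurements. If $|\ip{a_i}{x}|$ is truncated at a constant, Hoeffding's inequality restores the union bound. The main task is thus to control the energy above the truncation level for all $x$ at once.

\subsection{A general deviation bound}

Sparsity enters only through the size of the net and a convexity property. We isolate these in a statement about real vector spaces.

\begin{theorem}\label{thm:general}
Let $T=-T\subset\R^D$ be nonempty, compact and convex. Let $a_1,\dots,a_m$ be independent copies of a random vector $a$ with values in a bounded set $\cA\subset\R^D$. Let $1\le b\le d$, $\Lambda\ge1$ and $m\ge\Lambda d$. Assume that
\begin{enumerate}
\item[(i)] $\ip{v}{x}^2\le b$ for all $v\in\cA$ and $x\in T$;
\item[(ii)] there is a continuous, strictly convex $R:T\to[0,d]$ with
\begin{equation*}
R(x)+R(y)-2R\Big(\frac{x+y}2\Big)\ge\frac12\ip{v}{x-y}^2\quad\text{for all }v\in\cA,\ x,y\in T;
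\end{equation*}
\item[(iii)] $\E|\ip{a}{x}|^{2+1/\Lambda}\le3$ for all $x\in T$.
\end{enumerate}
Then, for every $\cN\subset T$ with $|\cN|\le\e^d$, with probability at least $1-9(2b)^{-d/b}$,
\begin{equation*}
\max_{x\in\cN}\Big|\frac1m\sum_{i=1}^m\ip{a_i}{x}^2-\E\ip{a}{x}^2\Big|\le C\sqrt{\frac{\Lambda d}{m}} .
\end{equation*}
\end{theorem}

Lemmas~\ref{lem:descent}--\ref{lem:signs} below are stated under the assumptions of this theorem. We use the abbreviations
\begin{equation*}
\kappa=1/\Lambda,\qquad t=(d/b)\log(2b),\qquad J=\lfloor\log_4b\rfloor+1 .
\end{equation*}
A \emph{level} is an integer $k$ with $0\le k<J$. Note that $b<4^J\le4b$, $t\le d$ and $J\le2\log(2b)\le2t$. Consecutive terms of the sequence $4^k/(k+1)$ have ratio at least two, and $\log(2b)\le3J$. Hence
\begin{equation}
\sum_{k=0}^j\frac{4^k}{k+1}\le\frac{2\cdot4^j}{j+1}\qquad\text{and}\qquad\sum_{k<J}\frac{4^kt}{k+1}\le\frac{2bt}{J}\le6d. \label{eq:sums}
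\end{equation}
Integer vectors will be counted by means of
\begin{equation}
\sum_{r\in\Z^\ell}\lambda^{\|r\|_1}=\Big(\frac{1+\lambda}{1-\lambda}\Big)^\ell\le\e^{4\lambda\ell}\qquad\text{for }0<\lambda\le\tfrac12. \label{eq:count}
\end{equation}
Finally, $\epsilon_1,\dots,\epsilon_m$ denote independent uniform signs, independent of everything else.

\subsection{Describing a vector by few measurements}

For a nonempty, compact and convex set $S\subset T$, put
\begin{equation*}
\Phi_S(u)=\max_{w\in S}\big(\ip{u}{w}-R(w)\big).
\end{equation*}
The maximizer $G_S(u)\in S$ is unique and depends continuously on $u\in\R^D$. Let $w=G_S(u)$, $z\in S$ and $v\in\cA$. Comparing $w$ with the midpoint $(w+z)/2$ and using (ii), we find
\begin{equation*}
\ip{u}{z}-R(z)\le\Phi_S(u)-\tfrac12\ip{v}{z-w}^2 .
\end{equation*}
Add $h\ip{v}{z}$ to both sides, where $h\in\R$, and maximize over $z$. Since $hy-y^2/2\le h^2/2$, this gives
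\begin{equation}
\Phi_S(u+hv)\le\Phi_S(u)+h\ip{v}{G_S(u)}+\tfrac12h^2 . \label{eq:smooth}
\end{equation}

\begin{lemma}[descent, after \cite{BIK}]\label{lem:descent}
For every level $k$, let $v_{k,1},\dots,v_{k,\ell_k}$ be a list of vectors in $\cA$. For each $x\in S$ there are integer vectors $r_k\in\Z^{\ell_k}$ with $\sum_k4^k\|r_k\|_1\le2d$ such that the points
\begin{equation*}
w_k=G_S\Big(\sum_{j\ge k}2^j\sum_{i=1}^{\ell_j}r_{j,i}v_{j,i}\Big)
\end{equation*}
obey $|\ip{v_{k,i}}{x-w_k}|\le2^k$ for all levels $k$ and all $i\le\ell_k$.
\end{lemma}

\begin{proof}
The function $\Gamma(u)=\Phi_S(u)-\ip{u}{x}+R(x)$ is nonnegative, and $\Gamma(0)\le d$. Start with $u=0$ and all $r_k=0$, and visit the levels in decreasing order. At level $k$, repeat the following step for as long as some $i$ has $|\ip{v_{k,i}}{x-G_S(u)}|>2^k$. Let $\sigma$ be the sign of this inner product, add $\sigma2^kv_{k,i}$ to $u$, and add $\sigma$ to $r_{k,i}$.

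By \eqref{eq:smooth}, each step decreases $\Gamma(u)$ by at least $4^k-4^k/2$. So the procedure terminates, and $\sum_k4^k\|r_k\|_1\le2d$. When level $k$ ends, we have $G_S(u)=w_k$ and no violation remains.
\end{proof}

We also record a width bound. For fixed $v_1,\dots,v_\ell\in\cA$ and $h>0$, repeated use of \eqref{eq:smooth} gives $\E\Phi_T(h\sum_i\epsilon_iv_i)\le h^2\ell/2$. Moreover, $\sup_{x\in T}|\ip{u}{x}|\le\Phi_T(u)+d$ because $T=-T$. Optimizing over $h$ yields
\begin{equation}
\E\sup_{x\in T}\Big|\sum_{i=1}^\ell\epsilon_i\ip{v_i}{x}\Big|\le\sqrt{2d\ell}. \label{eq:width}
\end{equation}

\subsection{The energy of large measurements}

The next lemma is the central step. For $K\ge1$, write
\begin{equation*}
E_x(K)=\sum_{i=1}^m\ip{a_i}{x}^2\,\ind{|\ip{a_i}{x}|>K}.
\end{equation*}

\begin{lemma}\label{lem:tail}
With probability at least $1-\e^{-t}$,
\begin{equation*}
E_x(K)\le C\big(\Lambda d+mK^{-\kappa/2}\big)\quad\text{for all }x\in T\text{ and }K\ge1 .
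\end{equation*}
\end{lemma}

The idea is as follows. The approximation at level $k$ is built from few rows, and naming one of them costs about $k$ bits. Any other row is independent of the approximation. If it nevertheless gives a measurement of size $2^k$, the moment bound returns about $k/\Lambda$ bits. The two factors of $k$ cancel, and only $\Lambda$ remains.

\begin{proof}
\emph{Step 1: tail profiles.} Different levels use different approximations. To sum their tail probabilities without loss, we confine all of them to one convex set. Define
\begin{equation*}
\rho_k(x)=2^{(1+\kappa)k}\,\E\big(|\ip{a}{x}|-2^k\big)_+ .
\end{equation*}
These functions are convex and continuous. Summing a geometric series gives $\sum_k\rho_k(x)\le2\E|\ip{a}{x}|^{2+\kappa}\le6$ on $T$.

A \emph{profile} is a sequence $\tau=(\tau_0,\dots,\tau_{J-1})$ of nonnegative integer multiples of $1/J$ with sum at most $7$. There are $\binom{8J}{J}\le2^{8J}$ profiles. The sets
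\begin{equation*}
T_\tau=\{w\in T:\ \rho_k(w)\le\tau_k\text{ for all levels }k\}
\end{equation*}
are compact and convex, and they contain the origin. Rounding up $\rho_k(x)$ shows that they cover $T$. By Markov's inequality,
\begin{equation}
\Pr\big[|\ip{a}{w}|>2^{k+1}\big]\le\tau_k2^{-(2+\kappa)k}\quad\text{for all }w\in T_\tau. \label{eq:profile}
\end{equation}

\emph{Step 2: a union bound over descriptions.} For a profile $\tau$, a level $k$ and $p\in\Z^m$, let
\begin{equation*}
N(\tau,k,p)=\#\Big\{i:\ p_i=0,\ \Big|\Big\langle a_i,G_{T_\tau}\Big(2^k\sum_jp_ja_j\Big)\Big\rangle\Big|>2^{k+1}\Big\}.
\end{equation*}
Condition on the rows $a_j$ with $p_j\neq0$. The second argument of the inner product becomes a fixed point of $T_\tau$. So $N(\tau,k,p)$ is binomial, with at most $m$ trials and a success probability bounded by \eqref{eq:profile}. Put $\beta_k=\e\,2^{\kappa k/2}$ and $\lambda_k=8^{-(k+1)}$. The binomial moment generating function and \eqref{eq:count} give
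\begin{equation*}
\E\sum_{p\in\Z^m}\lambda_k^{\|p\|_1}\beta_k^{N(\tau,k,p)}\le\exp\big(m8^{-k}+\e m\tau_k2^{-(2+\kappa/2)k}\big).
\end{equation*}
There are at most $J2^{8J}\le\e^{7J}\le\e^{14t}$ pairs $(\tau,k)$. By Markov's inequality, with probability at least $1-\e^{-t}$, none of these sums exceeds $\e^{15t}$ times the right-hand side. We work on this event and take the logarithm of each summand. Since $\log\beta_k\ge\max\{1,(k+1)/(3\Lambda)\}$ and $\log(1/\lambda_k)\le3(k+1)$, we obtain
\begin{equation}
N(\tau,k,p)\le9\Lambda\|p\|_1+\frac{45\Lambda t}{k+1}+m8^{-k}+\e m\tau_k2^{-(2+\kappa/2)k} \label{eq:N}
\end{equation}
for all $\tau$, $k$ and $p$ simultaneously.

\emph{Step 3: summing the levels.} Let $x\in T$ and choose $\tau$ with $x\in T_\tau$. Apply Lemma~\ref{lem:descent} with $S=T_\tau$ and the list $a_1,\dots,a_m$ at every level. The integer vectors $p^{(k)}=\sum_{j\ge k}2^{j-k}r_j$ obey $w_k=G_{T_\tau}(2^k\sum_ip^{(k)}_ia_i)$ and
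\begin{equation}
\sum_k4^k\|p^{(k)}\|_1\le\sum_j2^j\|r_j\|_1\sum_{k\le j}2^k\le4d. \label{eq:budget}
\end{equation}
Let $n_k$ be the number of indices $i$ with $|\ip{a_i}{x}|>2^{k+2}$. Each of them has $|\ip{a_i}{w_k}|>2^{k+1}$. Therefore $n_k\le\|p^{(k)}\|_1+N(\tau,k,p^{(k)})$. Combining \eqref{eq:N}, \eqref{eq:budget}, \eqref{eq:sums} and $\sum_k\tau_k\le7$ yields, for every integer $k_0\ge0$,
\begin{equation*}
\sum_{k_0\le k<J}4^kn_k\le310\Lambda d+(2+7\e)\,m\,2^{-\kappa k_0/2}.
\end{equation*}
For $K\ge4$, choose $k_0$ with $2^{k_0+2}\le K<2^{k_0+3}$. All measurements are smaller than $2^J$ in modulus, so $E_x(K)\le\sum_{k_0\le k<J}4^{k+3}n_k$, and the claim follows. For $1\le K<4$, use $E_x(K)\le16m+E_x(4)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

For fixed $\Lambda$ and fixed distortion, Lemma~\ref{lem:tail} and the truncated textbook argument already give the optimal number of rows. The stated dependence on these two parameters requires a finer estimate for the truncated part. We prove it in Section~\ref{sub:signs}.

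\begin{lemma}\label{lem:signs}
Fix $a_1,\dots,a_m\in\cA$, $K\ge1$, $\alpha\in(0,1]$ and $B\ge m$. Suppose that $\sum_i\min\{|\ip{a_i}{x}|,K\}^{2+\alpha}\le B$ for all $x\in\cN$. Then, with probability at least $1-\e^{-t}$ over the signs,
\begin{equation*}
\max_{x\in\cN}\Big|\sum_{i=1}^m\epsilon_i\min\{\ip{a_i}{x}^2,K^2\}\Big|\le C\sqrt{dB/\alpha}.
\end{equation*}
\end{lemma}

Choose
\begin{equation*}
K=\Big(\frac m{\Lambda d}\Big)^{\Lambda}\ge1,\qquad\alpha=\frac\kappa4,\qquad g_x(v)=\min\{\ip{v}{x}^2,K^2\},
\end{equation*}
and let $\mathcal{E}$ be the event of Lemma~\ref{lem:tail}. On $\mathcal{E}$, replacing $\ip{a_i}{x}^2$ by $g_x(a_i)$ changes the sum over $i$ by at most $E_x(K)\le C\sqrt{m\Lambda d}$. By (iii), it changes the expectation of this sum by at most $3mK^{-\kappa}=3\Lambda d\le3\sqrt{m\Lambda d}$. It remains to treat the truncated sums.

On $\mathcal{E}$, every $x\in T$ obeys
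\begin{align*}
\sum_i\min\{|\ip{a_i}{x}|,K\}^{2+\alpha}
&\le m+E_x(1)+\int_1^K\alpha u^{\alpha-1}E_x(u)\,\mathrm{d}u\\
&\le C\Big(m+\Lambda dK^\alpha+m\int_1^\infty\alpha u^{-\alpha-1}\,\mathrm{d}u\Big)\le Cm .
\end{align*}
Here we used $\kappa/2=2\alpha$ and $K^\alpha=(m/(\Lambda d))^{1/4}$. So Lemma~\ref{lem:signs} applies on $\mathcal{E}$ with $B=Cm$. For $\theta=C\sqrt{m\Lambda d}$ with $C$ large enough, we conclude that
\begin{equation*}
\Pr\Big[\max_{x\in\cN}\Big|\sum_i\epsilon_ig_x(a_i)\Big|>\frac\theta4\Big]\le2\e^{-t}.
\end{equation*}

We finish by symmetrization. Let $a_1',\dots,a_m'$ be an independent copy of the sample. The variance of $g_x(a)$ is at most $b\,\E\ip{a}{x}^2\le3d$. By Chebyshev's inequality, each fixed $x$ obeys $|\sum_i(g_x(a_i')-\E g_x(a))|\le\theta/2$ with probability at least $1/2$. Apply this to a maximizer for the first sample, and then use that the differences $g_x(a_i)-g_x(a_i')$ are symmetric:
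\begin{align*}
\Pr\Big[\max_{x\in\cN}\Big|\sum_i\big(g_x(a_i)-\E g_x(a)\big)\Big|>\theta\Big]
&\le2\Pr\Big[\max_{x\in\cN}\Big|\sum_i\epsilon_i\big(g_x(a_i)-g_x(a_i')\big)\Big|>\frac\theta2\Big]\\
&\le4\Pr\Big[\max_{x\in\cN}\Big|\sum_i\epsilon_ig_x(a_i)\Big|>\frac\theta4\Big]\le8\e^{-t}.
\end{align*}
Adding the failure probability of $\mathcal{E}$ gives $9\e^{-t}=9(2b)^{-d/b}$, which proves Theorem~\ref{thm:general}. \qed

\subsection{Restricted isometry for incoherent measurements}\label{sub:sparse}

We now prove Theorem~\ref{thm:main}. Regard $\CC^n$ as a real space with inner product $\mathrm{Re}\ip{\cdot}{\cdot}$, so that
\begin{equation*}
|\ip{a}{x}|^2=(\mathrm{Re}\ip{a}{x})^2+(\mathrm{Re}\ip{\mathrm{i}a}{x})^2 .
\end{equation*}
We apply Theorem~\ref{thm:general} to $a$ and to $\mathrm{i}a$, with $T=\mathrm{conv}(\Sigma_s)$ and $\cA=\{v:\|v\|_\infty\le1\}$. Condition (i) holds with $b=s$, because $\|x\|_1\le\sqrt s$ on $T$. Condition (iii) passes from $\Sigma_s$ to $T$ by convexity.

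For (ii) we use the uniform convexity inequality of Ball, Carlen and Lieb \cite{BCL}. For $1<q\le2$, the complex $\ell_q$-norm and the Schatten $q$-norm obey
\begin{equation}
\|x\|_q^2+\|y\|_q^2-2\Big\|\frac{x+y}2\Big\|_q^2\ge\frac{q-1}2\|x-y\|_q^2 . \label{eq:bcl}
\end{equation}
Let $q$ be conjugate to $q'=2\log(\e n/s)\ge2$, so that $(q-1)(q'-1)=1$. Set
\begin{equation*}
R(x)=(q'-1)\,n^{2/q'}\|x\|_q^2 .
\end{equation*}
Since $|\ip{v}{z}|\le n^{1/q'}\|z\|_q$ for $v\in\cA$, strict convexity and the inequality in (ii) follow from \eqref{eq:bcl}. On $T$ we have $\|x\|_q^2\le s^{1-2/q'}$. Hence
\begin{equation*}
R(x)\le q's\,(n/s)^{2/q'}\le2\e s\log(\e n/s)\le d_0 .
\end{equation*}

Together with \eqref{eq:net}, this shows that Theorem~\ref{thm:general} applies for every $d$ with $d_0\le d\le m/\Lambda$. Isotropy and \eqref{eq:reduction} give $\delta_s\le C\sqrt{\Lambda d/m}$ with probability at least $1-18(2s)^{-d/s}$. Take $d=c\delta^2m/\Lambda$, with $c$ so small that this bound is at most $\delta$. If the constant in \eqref{eq:rate} is large, then $d\ge2d_0\geq 12s$, and so $18(2s)^{-d/s}\le(2s)^{-d/(2s)}$. \qed

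The same proof applies when $\|a\|_\infty\le\mu$ for some $\mu\ge1$. It suffices to multiply $b$, $R$ and $d_0$ by $\mu^2$, which multiplies the rate \eqref{eq:rate} by $\mu^2$.

\subsection{Guarantees for orthogonal arrays and mutually unbiased bases}

The required moment computations are those of \cite{JKM}. A random row of a strength-four array has entries $\pm1$, and its moments up to order four agree with those of a Bernoulli vector. It is therefore incoherent and isotropic, and
\begin{equation*}
\E|\ip{a}{x}|^4=2\|x\|_2^4+\Big|\sum_jx_j^2\Big|^2-2\|x\|_4^4\le3\|x\|_2^4 .
\end{equation*}

For mutually unbiased bases, the rescaled vectors have unimodular entries because they are unbiased to the standard basis. Parseval's identity in each basis gives isotropy. A maximal set is a projective 2-design \cite{KR}, which means that $\sum_v|\ip{v}{x}|^4=2\|x\|_2^4$, where $v$ runs over all $n(n+1)$ unit vectors. Removing the standard basis leaves
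\begin{equation*}
\E|\ip{a}{x}|^4=2\|x\|_2^4-\|x\|_4^4\le2\|x\|_2^4 .
\end{equation*}
In both cases \eqref{eq:holder} shows that $\Lambda=1$ is a moment index. Theorems~\ref{thm:oa} and~\ref{thm:mub} now follow from Theorem~\ref{thm:main}. \qed

\section{Extension to noisy measurements and iterative algorithms}

Every recovery guarantee that assumes only RIP now holds for designs at the Gaussian sampling rate. This covers basis pursuit denoising, orthogonal matching pursuit, CoSaMP and hard thresholding pursuit \cite[Chapter~6]{FR}. As an example we treat iterative hard thresholding \cite{BD}. Let $H_s$ keep the $s$ largest entries of a vector and set the others to zero.

\begin{corollary}
Let $3s\le n$, and draw $m\ge Cs\log(\e n/s)$ rows as in Theorem~\ref{thm:oa} or Theorem~\ref{thm:mub}. With probability at least $1-n^{-10}$, the following holds for every $s$-sparse $x\in\CC^n$ and every noise vector $\xi\in\CC^m$. Given $y=Ax+\xi$, the iteration
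\begin{equation*}
x^0=0,\qquad x^{l+1}=H_s\big(x^l+m^{-1}A^*(y-Ax^l)\big)
\end{equation*}
obeys $\|x^l-x\|_2\le2^{-l}\|x\|_2+5\|\xi\|_2/\sqrt m$ for all $l\ge0$.
\end{corollary}

\begin{proof}
With the stated probability, $\delta_{3s}\le1/4$. The rest is the standard argument. Let $z$ be the argument of $H_s$, and let $U$ be the union of the supports of $x$ and $x^{l+1}$. Since $x^{l+1}$ is a best $s$-sparse approximation of $z$, we have $\|x^{l+1}-x\|_2\le2\|(z-x)_U\|_2$. Moreover, $z-x=(I-m^{-1}A^*A)(x^l-x)+m^{-1}A^*\xi$. Hence
\begin{equation*}
\|x^{l+1}-x\|_2\le2\delta_{3s}\|x^l-x\|_2+2\sqrt{1+\delta_{3s}}\,\|\xi\|_2/\sqrt m ,
\end{equation*}
and the claim follows by induction.
\end{proof}

\section{Further designs}

\subsection{Counting bits}

Strength four requires an order of $n^2$ rows \cite{HSS}, and so about $2\log_2n$ random bits per measurement. Theorem~\ref{thm:main} needs less than four moments, and this permits much smaller arrays.

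\begin{corollary}
For every $\nu>0$ and every $n$, there is an orthogonal array with $n$ columns and at most $2n^{1+\nu}$ rows, not counting their negatives, with the following property. For all $s$ and $\delta$, a sample of $m\ge C(\nu)\delta^{-2}s\log(\e n/s)$ independent rows obeys $\delta_s\le\delta$ with probability at least $1-n^{-10}$.
\end{corollary}

\begin{proof}
Let $M\in[n^{1+\nu},2n^{1+\nu})$ be a power of two, and let $p=2+2\nu$. Bourgain's theorem \cite{B89} states that any $M$ orthogonal functions bounded by one contain a subfamily of size $\lfloor M^{2/p}\rfloor$ with $\|\sum_jx_j\varphi_j\|_{L_p}\le C(p)\|x\|_2$ for all coefficients $x$. Apply it to the columns of the Sylvester Hadamard matrix of order $M$, and keep $n$ of the selected columns. The resulting rows and their negatives form an array of strength three. By H\"older's inequality, its moment index is bounded in terms of $\nu$ alone. Now use Theorem~\ref{thm:main}.
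\end{proof}

Thus $(1+\nu)\log_2n+O(1)$ bits per measurement suffice for the Gaussian rate. The exponent $1+\nu$ cannot be replaced by $1+o(1)$. Indeed, suppose that $s$ and $m$ are proportional to $n$ and that we sample from $n^{1+o(1)}$ vectors with unimodular entries. By the birthday problem, for every fixed $r$ some vector is drawn $r$ times with probability tending to one. As in Section~\ref{sub:textbook}, this forces $\delta_s\ge rs/m-1$.

\subsection{Product designs}

Let $a=a^{(1)}\otimes\dots\otimes a^{(k)}$, where the factors are drawn independently from strength-four arrays or from mutually unbiased bases. Then $a$ is isotropic and incoherent. Applying the fourth moment bound to one factor at a time, together with the triangle inequality in $L_2$, gives $C_4\le3^k$. So $\Lambda=k$ is a moment index, and $Ck\,\delta^{-2}s\log(\e n/s)$ product measurements suffice, where $n$ is the total dimension. The argument of \cite{JKM} would require a number of rows that is exponential in $k$.

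\subsection{Unitary designs and low-rank matrices}

A \emph{unitary 2-design} is a distribution on $n\times n$ unitaries for which $\E\, U^{\otimes2}\otimes\bar U^{\otimes2}$ agrees with the Haar average. The Clifford group is an example.

\begin{corollary}
Let $n\ge2$ and $1\le r\le n$. Draw $m\ge C\delta^{-2}rn\log(\e n/r)$ unitaries $U_i$ independently from a unitary 2-design. With probability at least $1-n^{-10}$, every matrix $X$ of rank at most $r$ and Frobenius norm one obeys
\begin{equation*}
\Big|\frac nm\sum_{i=1}^m|\mathrm{tr}(U_i^*X)|^2-1\Big|\le\delta .
\end{equation*}
\end{corollary}

\begin{proof}
Let $\Sigma$ be the set of these matrices, $T=\mathrm{conv}(\Sigma)$ and $a=\sqrt nU$. With Schatten norms, Schur orthogonality gives isotropy and
\begin{equation*}
\E|\ip{a}{X}|^4=\frac{2n^2}{n^2-1}\Big(\|X\|_2^4-\frac1n\|X\|_4^4\Big)\le3\|X\|_2^4 .
\end{equation*}
So (i) and (iii) hold with $b=rn$ and $\Lambda=1$. Put $q'=2\log(\e n/r)$. As in Section~\ref{sub:sparse}, the function $R(X)=(q'-1)n^{1+2/q'}\|X\|_q^2$ satisfies (ii) and is at most $6rn\log(\e n/r)$ on $T$.

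The set $\Sigma$ has a $1/8$-net $\cN_0\subset\Sigma$ of size $\e^{Crn}$, obtained by discretizing the singular value decomposition \cite[Lemma~3.1]{CP}. Let $Q(X,Y)$ be the real symmetric bilinear form with $Q(X,X)=\frac1m\sum_i|\ip{a_i}{X}|^2-\|X\|_2^2$, and put $\Delta=\sup_{X,Y\in\Sigma}|Q(X,Y)|$. The difference between a point of $\Sigma$ and a nearest net point is a sum of two matrices of rank at most $r$ and norm at most $1/8$. Hence $\Delta\le\max_{X,Y\in\cN_0}|Q(X,Y)|+\Delta/2$. Polarization gives $\Delta\le4\max_{Z\in\cN}|Q(Z,Z)|$ for
\begin{equation*}
\cN=\{(X\pm Y)/2:\ X,Y\in\cN_0\}\subset T .
\end{equation*}
Apply Theorem~\ref{thm:general} to $a$ and $\mathrm{i}a$ with $d=c\delta^2m$.
\end{proof}

Gaussian measurements need only $C\delta^{-2}rn$ samples \cite{CP}. We do not know whether the remaining logarithm is necessary for unitary 2-designs.

\section{Additional proofs}

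\subsection{Proof of Lemma~\ref{lem:signs}}\label{sub:signs}

We split the truncated square into bands. For each band we find a set of indices that has a short description and contains almost all measurements that reach the band. The width bound \eqref{eq:width} is then applied within that set.

\emph{Step 1: bands.} For each level $k$, let
\begin{equation*}
\phi_k(y)=\min\{y^2,K^2,4^{k+4}\}-\min\{y^2,K^2,4^{k+3}\}.
\end{equation*}
This function takes values in $[0,4^{k+4}]$, is $2^{k+5}$-Lipschitz, and vanishes for $|y|\le2^{k+3}$. It vanishes identically unless $k$ lies in $\mathcal{K}=\{0\leq k<J:\ 2^{k+3}<K\}$. For $y^2\le b$,
\begin{equation}
\min\{y^2,K^2\}=\min\{y^2,K^2,64\}+\sum_{k\in\mathcal{K}}\phi_k(y). \label{eq:bands}
\end{equation}

\emph{Step 2: short lists of witnesses.} Say that a vector $v$ \emph{separates} $x,z\in\cN$ at level $k$ if $|\ip{v}{x-z}|>2^{k+1}$. Draw $\ell_k=\lceil3d\,64^k\rceil\le4d\,64^k$ rows independently and uniformly from $a_1,\dots,a_m$. If more than $64^{-k}m$ rows separate a given pair, then the draw misses all of them with probability at most $\e^{-3d}$. There are at most $\e^{2d}$ pairs. So we can fix a list of $\ell_k$ rows that contains a separating vector for every such pair. This extraction argument goes back to Dudley \cite{Dudley}.

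Apply Lemma~\ref{lem:descent} with these lists and $S=T$ to each $x\in\cN$. Call $(r_k,\dots,r_{J-1})$ the \emph{$k$-record} of $x$. For every $k$-record that occurs, choose one point of $\cN$ that has it. Let $z_k(x)$ be the point chosen for the $k$-record of $x$. The points $x$ and $z_k(x)$ have the same approximation $w_k$, so no vector in the $k$-th list separates them. Consequently, the set
\begin{equation*}
X_k(x)=\{i:\ |\ip{a_i}{x-z_k(x)}|>2^{k+1}\}
\end{equation*}
has at most $64^{-k}m$ elements. Define
\begin{equation*}
I_k(x)=\{i:\ |\ip{a_i}{z_k(x)}|>2^{k+2}\}.
\end{equation*}
This set depends only on the $k$-record of $x$, and none of these choices involves the signs. The triangle inequality gives
\begin{align}
\{i:\ |\ip{a_i}{x}|>2^{k+3}\}&\subset I_k(x)\cup X_k(x), \label{eq:in1}\\
I_k(x)&\subset\{i:\ |\ip{a_i}{x}|>2^{k+1}\}\cup X_k(x). \label{eq:in2}
\end{align}
By \eqref{eq:in2} and a geometric summation,
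\begin{equation}
\sum_{k\in\mathcal{K}}2^{(2+\alpha)k}|I_k(x)|\le\sum_i\min\{|\ip{a_i}{x}|,K\}^{2+\alpha}+m\sum_{k\geq0}8^{-k}\le3B. \label{eq:sizes}
\end{equation}

\emph{Step 3: the remainder.} By \eqref{eq:bands}, the sum to be estimated equals
\begin{equation}
\sum_{k\in\mathcal{K}}\sum_{i\in I_k(x)}\epsilon_i\phi_k(\ip{a_i}{x})+\sum_{i=1}^m\epsilon_ih_i(x), \label{eq:split}
\end{equation}
where
\begin{equation*}
h_i(x)=\min\{\ip{a_i}{x}^2,K^2,64\}+\sum_{k\in\mathcal{K}}\phi_k(\ip{a_i}{x})\,\ind{i\notin I_k(x)} .
\end{equation*}
By \eqref{eq:in1}, the $k$-th term here vanishes outside $X_k(x)$. Thus
\begin{equation*}
\|h(x)\|_2\le64\sqrt m+\sum_{k\ge0}4^{k+4}8^{-k}\sqrt m\le C\sqrt m .
\end{equation*}
Apply Hoeffding's inequality and a union bound over $\cN$. With probability at least $1-\e^{-t}/2$, the second sum in \eqref{eq:split} has modulus at most $C\sqrt{m(d+t+2)}\le C\sqrt{dB}$ for all $x\in\cN$.

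\emph{Step 4: the main term.} For a level $k$ and a fixed set of indices $I$, let
\begin{equation*}
Z(k,I)=\sup_{z\in T}\Big|\sum_{i\in I}\epsilon_i\phi_k(\ip{a_i}{z})\Big|.
\end{equation*}
By the contraction principle \cite[Theorem~4.12]{LT}, applying an $L$-Lipschitz function that vanishes at zero to each term increases the expected supremum by a factor of at most $2L$. With \eqref{eq:width}, this gives $\E Z(k,I)\le2^{k+6}\sqrt{2d|I|}$. Changing one sign changes $Z(k,I)$ by at most $2\cdot4^{k+4}$. So the bounded difference inequality shows that, for $u>0$,
\begin{equation}
Z(k,I)\le C\,2^k\sqrt{|I|\,(d+4^ku)}\quad\text{with probability at least }1-\e^{-u}. \label{eq:Z}
\end{equation}

Assign to a $k$-record the cost
\begin{equation*}
u_k=3t+\sum_{k\le j<J}\big(7(j+1)\|r_j\|_1+d\,8^{-j}\big).
\end{equation*}
Since $\e^{-7}\le2^{-9}$ and $\ell_j\le4d\,64^j$, the bound \eqref{eq:count} gives $\sum_{r\in\Z^{\ell_j}}\e^{-7(j+1)\|r\|_1}\le\exp(d\,8^{-j})$. The sum of $\e^{-u_k}$ over all levels $k$ and all $k$-records is therefore at most $J\e^{-3t}\le J\e^{-J}\e^{-t}\le\e^{-t}/2$. Outside an event of this probability, \eqref{eq:Z} holds with $I=I_k(x)$ and $u=u_k(x)$ for all $k$ and all $x\in\cN$.

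By \eqref{eq:sums} and the budget in Lemma~\ref{lem:descent},
\begin{equation}
\sum_{k<J}\frac{4^ku_k(x)}{k+1}\le18d+2\sum_{j<J}\frac{4^j}{j+1}\big(7(j+1)\|r_j\|_1+d\,8^{-j}\big)\le Cd. \label{eq:cost}
\end{equation}
Also, $\sum_{k\geq0}2^{-\alpha k}\le C/\alpha$ and $2^{-\alpha k}\le C/(\alpha(k+1))$. The Cauchy--Schwarz inequality, \eqref{eq:sizes} and \eqref{eq:cost} now bound the modulus of the first sum in \eqref{eq:split} by
\begin{equation*}
\sum_{k\in\mathcal{K}}Z(k,I_k(x))\le C\Big(\sum_{k\in\mathcal{K}}2^{(2+\alpha)k}|I_k(x)|\Big)^{1/2}\Big(\sum_{k<J}2^{-\alpha k}\big(d+4^ku_k(x)\big)\Big)^{1/2}\le C\sqrt{dB/\alpha}.
\end{equation*}
Together with Step~3, this proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $s=2^k$, and index the coordinates by the binary vector space $W$ with $n$ elements. The Hadamard rows are $h_z=((-1)^{z\cdot w})_{w\in W}$ for $z\in W$.

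\emph{The array.} Put $\eta=2^{-\lceil k/(2\Lambda)\rceil}$, so that $s^{-1/8}/2\le\eta\le s^{-1/(2\Lambda)}$. With probability $\eta$, let $a=\pm h_z$ with a uniform sign and a uniform $z$. Otherwise, let $a$ be uniform on $\{\pm1\}^n$. Both components have three-wise independent uniform entries. Since $\eta$ is rational, $a$ is a uniform row of an array of strength three, with repeated rows. For $x\in\Sigma_s$, applying \eqref{eq:holder} to each component gives
\begin{equation*}
\E|\ip{a}{x}|^{2+1/\Lambda}\le\eta s^{1/(2\Lambda)}+3^{1/(2\Lambda)}\le3 .
\end{equation*}

\emph{The test vectors.} We use Delsarte's rank metric codes \cite{Delsarte}. Let $F$ be the field with $n/s\ge s$ elements, and let $U\subset F$ be a binary subspace of size $s$. Identify $W$ with $U\times F$. Each polynomial $P(u)=\sum_{i=0}^{\lfloor k/2\rfloor}\gamma_iu^{2^i}$ over $F$ is additive, so its graph $\{(u,P(u)):u\in U\}$ is a subspace of size $s$. Two distinct polynomials of this form agree in at most $\sqrt s$ points. We obtain a family $\mathcal{V}$ of at least $(n/s)^{k/2}$ subspaces, any two of which share at most $\sqrt s$ elements.

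For $V\in\mathcal{V}$, let $x_V\in\Sigma_s$ be the normalized indicator vector of $V$. Then $|\ip{h_z}{x_V}|^2=s\,\ind{z\in V^\perp}$. Say that a row \emph{hits} $V$ if it comes from the Hadamard component with $z\in V^\perp$. This happens with probability $p=\eta/s$. A row hits two given members of $\mathcal{V}$ with some probability $p'\le\eta s^{-3/2}$.

If $m<s$, then $A$ annihilates an $s$-sparse vector and $\delta_s\ge1$. So assume $m\ge s$, and put $N=\lceil2m/s\rceil\le3m/s$. The hypotheses give
\begin{equation*}
N\le\tfrac1{20}\Lambda\log_2(n/s)\le s^{1/16}.
\end{equation*}
Let $Y$ count the members of $\mathcal{V}$ that are hit by exactly $N$ rows. If $Y>0$, then $\|Ax_V\|_2^2\ge sN\ge2m$ for some $V$, and $\delta_s\ge1$.

\emph{First moment.} A given $V$ is hit exactly $N$ times with probability
\begin{equation*}
P_1=\binom mNp^N(1-p)^{m-N}\ge\Big(\frac{mp}N\Big)^N\e^{-2mp}\ge\Big(\frac\eta{3\e}\Big)^N .
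\end{equation*}
Since $\Lambda\le k$, we have $\log_2(3\e/\eta)\le5k/\Lambda$. Hence $P_1\ge(n/s)^{-k/4}$, and $\E Y\ge(n/s)^{k/4}\to\infty$.

\emph{Second moment.} Write $(m)_j$ for the falling factorial, and let $n$ be large. Two distinct subspaces are both hit exactly $N$ times with probability
\begin{equation*}
P_2=\sum_{j=0}^N\frac{(m)_{2N-j}}{j!\,((N-j)!)^2}\,(p')^j(p-p')^{2N-2j}(1-2p+p')^{m-2N+j},
\end{equation*}
where $j$ is the number of rows that hit both. We use $(m)_{2N-j}\le(m)_N^2(m-N)^{-j}$, $N!/(N-j)!\le N^j$ and $1-p\ge\e^{-p-p^2}$ to get
\begin{equation*}
\frac{P_2}{P_1^2}\le\exp\Big(\frac{N^2p'}{(m-N)p^2}+mp'+4Np+2mp^2\Big).
\end{equation*}
Since $m-N\ge s/2$, the first term in the exponent is at most $4N^2s^{-3/8}\le4s^{-1/4}$. Since $m\le Ns/2$, the other three are $O(Ns^{-1/2})$. So $P_2\le(1+o(1))P_1^2$, uniformly over all pairs. It follows that $\E Y^2\le\E Y+(1+o(1))(\E Y)^2$, and
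\begin{equation*}
\Pr[Y>0]\ge\frac{(\E Y)^2}{\E Y^2}\to1 .
\end{equation*}
This proves Theorem~\ref{thm:lower}. \qed

\end{document}
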